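# How Many Variances Does a Bayesian Location-Scale Mixture Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite mixtures on $\mathbb R^d$ of the kernel $C_p\exp\{-|x|^p\}$, $p$ even, in which the number of components is free but the scales take at most $D$ distinct values. For densities whose logarithm has smoothness $\beta$ in $L_r$, $r<2$, we determine the best approximation error and the posterior convergence rate, up to logarithmic factors and uniformly in $D$. The lower bounds hold at one fixed density. If the prior gives enough mass to small scales, every additional scale improves the exponent, yet no fixed number gives the minimax rate. A near minimax rate requires of the order of $\log\log n$ scales if $\beta>d(1/r-1/2)$, and $\log n/\log\log n$ otherwise. These orders suffice, and a fixed prior on $D$ attains the rate for all $\beta$ and $r$ simultaneously.

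*AMS subject classifications:* 62G07, 62G20, 41A46.

*Keywords and phrases:* Location-scale mixtures, tied variances, spatial adaptation, posterior lower bounds.

## 1. Introduction

A mixture model must specify how far its components may differ in width. Most of the asymptotic theory concerns one common scale. Kruijer, Rousseau and van der Vaart [11] showed that one scale suffices for the posterior to adapt to any smoothness of $\log f_0$, under conditions that include square integrability of the local Hölder constant. Extensions to multivariate and Sobolev densities are given in [17] and [16].

With a separate scale for every component, Canale and De Blasi [2] obtained slower upper bounds. The conclusion of [11] suggests that a common variance may even be necessary for adaptation with a fixed prior. In regression, Naulet and Rousseau [12] improved the bounds for location-scale mixtures by letting components share their scales.

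We ask what each additional scale is worth. The question matters when roughness is unevenly spread, so that the Hölder constant is only $r$-integrable for some $r<2$. On such classes linear estimators are suboptimal [6], while kernel estimators with a locally chosen bandwidth are near optimal [9]. Hangelbroek and Ron [10] obtained optimal nonlinear approximation by Gaussians, with signed coefficients and no limit on the number of scales. The recent bounds for nonnegative mixtures in [13] use one scale. To our knowledge, the dependence of the rate on the number of scales has not been studied.

We consider the mixtures

$$m(x)=\sum_{j=1}^k w_j\psi_{\sigma_j}(x-\mu_j),\qquad \psi_\sigma(x)=\sigma^{-d}\psi(x/\sigma),\qquad \psi(x)=C_pe^{-|x|^p}, \tag{1}$$

where $w$ is a probability vector and $p$ is a positive even integer. Let $\mathcal M(k,D)$ be the set of mixtures with at most $k$ components and at most $D$ distinct scales, $1\le D\le\infty$.

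**Notation.** We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$, and $\Delta_y^M$ for the $M$th difference with step $y$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. For a cube $Q$, $\lambda Q$ is the concentric cube with $\lambda$ times its side. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. Except in Section 4.3, they never depend on $D$.

For a sufficiently small accuracy $\epsilon$, put $\Lambda=\lceil\log(1/\epsilon)\rceil$, and write $x\preceq y$ if $x\le\Lambda^Cy$. A quantity is *negligible*, written $\mathsf{neg}$, if it is bounded in absolute value by $e^{-c\Lambda^2}$. It remains negligible after multiplication by $\epsilon^{-C}$.

**Conditions on $f_0$.** Fix $\beta>0$, $0<r<2$, an integer $M>\beta$ and a sufficiently large integer $B$. The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from $F_0$, with density $f_0$. The class $\mathcal F$ consists of the densities with the following properties.

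1. *Smoothness.* For all $R\ge1$ and $|y|\le1$, $\ \|\Delta_y^M\log f_0\|_{L_r([-R,R]^d)}\le BR^B|y|^\beta$.
2. *Tails.* For all $x$, $\ \exp\{-B(1+|x|)^B\}\le f_0(x)\le B\exp\{-|x|^{1/B}\}$.

Thus $\log f_0$ lies locally in the Besov space $B^\beta_{r,\infty}$, with a polynomially growing norm. Put $\tau=d(1/r-1/2)$ and

$$\rho=\max\Big(1,\frac\beta\tau\Big),\qquad \kappa_1=\frac d{\max(\beta-\tau,\ \beta r/2)},\qquad \kappa_\infty=\begin{cases}d/\beta,&\beta\ge\tau,\\ \kappa_1-2,&\beta<\tau.\end{cases} \tag{2}$$

Then $0<\kappa_\infty<\kappa_1$, and no estimator converges faster than $n^{-1/(2+\kappa_\infty)}$ uniformly over $\mathcal F$ (Appendix B). The exponent belonging to $D$ scales is

$$\kappa_D=\kappa_\infty+\frac{\kappa_1-\kappa_\infty}{T_D},\qquad T_D=1+\rho+\dots+\rho^{D-1}. \tag{3}$$

**Prior.** Draw the number of components $K$ and, independently, $D$ i.i.d. scales from a density $p_\sigma$. Given $K=k$, each component picks one of these scales uniformly at random, the locations are i.i.d. from $p_\mu$, and the weights are drawn independently of the rest. We assume that for some $A\ge3$ and $a\ge0$,

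$$\Pi(K=k)\ge e^{-Ak\log(k+1)},\qquad \Pi(K\ge k)\le Ae^{-k/A}, \tag{4}$$

$$p_\mu(x)\ge e^{-A(1+|x|)^A},\qquad \Pi\big(\|w-w^0\|_1\le\delta\mid K=k\big)\ge e^{-Ak\log^A(1/\delta)}, \tag{5}$$

$$p_\sigma(s)\ge\exp\{-As^{-a}\log^A(1/s)\},\qquad \int_0^sp_\sigma\le A\exp\{-s^{-a}/A\}. \tag{6}$$

These are required for all $k\ge1$, all $x$, all probability vectors $w^0$, all $\delta<1/(3k)$ and all $s<1/A$.

**Theorem 1.** *Let $D=D_n\le n$ be fixed or depend on $n$, and put*

$$\epsilon_n=n^{-1/(2+\kappa)},\qquad \kappa=\max(\kappa_D,\ a\kappa_1/d).$$

*There are a constant $\gamma$ and a density $f_*\in\mathcal F$, neither depending on $D$, such that the following hold in $F_0^n$-probability.*

*(i) For every $f_0\in\mathcal F$, $\ \Pi\big(h(f_0,m)>\epsilon_n(\log n)^{\gamma}\mid X^n\big)\to0$.*

*(ii) For $f_0=f_*$, $\ \Pi\big(h(f_0,m)<\epsilon_n(\log n)^{-\gamma}\mid X^n\big)\to0$.*

*If instead $D$ is random and independent of $K$, with $\Pi(D=i)\ge e^{-Ai^A}$ for all $i\ge1$, both statements hold with $\kappa_\infty$ in place of $\kappa_D$.*

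**Corollary 1.** *Let $a=0$. The posterior with $D_n$ scales converges at every $f_0\in\mathcal F$ at the rate $n^{-1/(2+\kappa_\infty)}$, up to a power of $\log n$, if and only if*

$$D_n\ge\frac{\log\log n-\log\log\log n}{\log(\beta/\tau)}-O(1)\quad\text{when }\beta>\tau,\qquad\quad D_n\gtrsim\frac{\log n}{\log\log n}\quad\text{when }\beta\le\tau. \tag{7}$$

*With random $D$ as in Theorem 1, this rate is attained for all $\beta$ and $r$. Under $f_*$, the number of distinct scales of $m$ then satisfies (7) with posterior probability tending to one.*

The reason for (3) is as follows. A nonnegative mixture can reproduce a narrow dip only by lowering the wide components around it. The mass lost nearby must then be restored by narrower components. We show that accuracy $\epsilon$ forces the components narrower than $s$ to fill a volume $(s^d\epsilon^{-\kappa_\infty})^\rho$, and that this volume is enough. Spreading the cost evenly over $D$ scales gives (3). A similar geometric recursion governs the number of rounds in batched bandit problems [14].

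## 2. Approximation of inhomogeneously smooth densities

The statistical results rest on the following theorem.

**Theorem 2.** *There are a constant $C$ and a density $f_*\in\mathcal F$ such that, for all small $\epsilon$ and all $1\le D\le\infty$:*

*(i) every $f_0\in\mathcal F$ has $h(f_0,m)\le\Lambda^C\epsilon$ for some $m\in\mathcal M(k,D)$ with $k\le\Lambda^C\epsilon^{-\kappa_D}$;*

*(ii) if $m\in\mathcal M(k,D)$ and $h(f_*,m)\le\Lambda^{-C}\epsilon$, then $k\ge\Lambda^{-C}\epsilon^{-\kappa_D}$, and $m$ has a scale smaller than $\Lambda^7\epsilon^{\kappa_1/d}$.*

We use two properties of the kernel. First, $\int_{|x|>\Lambda}\psi$ is negligible. Second, $\psi$ is entire, with $|\psi(x+z)|\le Ce^{-|x|}$ for real $x$ and complex $|z|\le2\sqrt d$. Let $P_x$ be its Taylor polynomial of degree $\Lambda^2$ at $x$. Cauchy's estimate for $\lambda\mapsto\psi(x+\lambda y)$ on $|\lambda|\le2$ gives

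$$|\psi(x+y)-P_x(y)|\le C2^{-\Lambda^2}e^{-|x|},\qquad y\in[-1,1]^d. \tag{8}$$

Put $t_{\min}=\epsilon^{\kappa_1/d}$, $t_{\max}=\epsilon^{\kappa_\infty/d}$ and $W(u)=(u^\beta/\epsilon)^{d/\tau}$. From (2) and $d/\tau=2r/(2-r)$ we obtain

$$W(u)\ge\max(u^d,\epsilon^2)\quad\text{for }t_{\min}\le u\le1, \tag{9}$$

$$W(u)=(u/t_{\max})^{d\rho}\ \text{ if }\beta\ge\tau,\qquad W(t_{\min})=\epsilon^2=(t_{\min}/t_{\max})^d\ \text{ if }\beta<\tau. \tag{10}$$

### 2.1. The upper bound

The first lemma applies the iterated bias correction of [15] and [11] to an analytic bump, with a growing number of iterations. The result is discretized by moment matching, as in [8].

**Lemma 1.** *Let $Q$ be a cube of side $t\le1$ and let $0<\delta\le t$. Let $0\le g\le C$ on $\mathbb R^d$, with $\int_{(3Q)^c}g$ negligible. Suppose that for every $x\in5Q$, $g$ extends holomorphically to $\{z\in\mathbb C^d:|z-x|<\delta\}$, where it satisfies $|g(z)|\le4g(x)+\mathsf{neg}$. Put $\sigma=\delta\Lambda^{-4}$. Then $g$ is within negligible $L_1$-distance of a nonnegative combination of $\preceq(t/\delta)^d$ translates of $\psi_\sigma$, with centres in the closure of $5Q$.*

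*Proof.* Let $L$ be convolution with the density $\psi_\sigma$ conditioned on $|y|\le\Lambda\sigma=\delta\Lambda^{-3}$, and let $J=\Lambda^2$. Suppose $F$ is holomorphic and bounded by $S$ on a complex ball, and shrink the radius by $\delta/(2J)$. On the smaller ball Cauchy's estimate gives

$$|F-LF|\le\delta\Lambda^{-3}\cdot4JS/\delta=4S/\Lambda.$$

By iteration,

$$|(\mathrm{Id}-L)^ig(x)|\le(4/\Lambda)^i\,(4g(x)+\mathsf{neg}),\qquad x\in5Q,\quad 1\le i\le J.$$

Hence $g^\sharp=\sum_{i=0}^{J-1}(\mathrm{Id}-L)^ig$ satisfies, on $5Q$,

$$-\mathsf{neg}\le g^\sharp\le2g+\mathsf{neg},\qquad Lg^\sharp=g-(\mathrm{Id}-L)^Jg=g+\mathsf{neg}.$$

Let $G=\max(g^\sharp,0)1_{5Q}$. Then $LG-g$ is negligible on $4Q$. Also $\int_{(4Q)^c}LG\le\int_{(3Q)^c}G$ is negligible. Removing the truncation of the kernel, we find that $\|\psi_\sigma*G-g\|_1$ is negligible.

Split $5Q$ into $\lceil5t/\sigma\rceil^d$ cubes of side at most $\sigma$. On each, Carathéodory's theorem provides a nonnegative measure with at most $(\Lambda^2+1)^d+1$ atoms and the same moments as $G(x)\,dx$ up to degree $\Lambda^2$. By (8), substituting these measures changes $\psi_\sigma*G$ by at most $C2^{-\Lambda^2}\int G$ in $L_1$. □

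Let $\ell=\log f_0$, $R=\Lambda^{2B}$ and $\Omega=[-R,R)^d$. By Condition 2,

$$|\ell|\preceq1\ \text{ on }[-R-2,R+2]^d,\qquad \int_{|x|\ge R-1}(1+|x|)^{2p}f_0(x)\,dx=\mathsf{neg}. \tag{11}$$

A *dyadic* number is one of the form $2^{-j}$, $j\ge0$. For dyadic $t$, let $\mathcal Q_t$ be the set of half-open dyadic cubes of side $t$ in $\Omega$. Let $\mathcal P$ be the space of polynomials of degree less than $M$ in each variable, and put

$$E(Q)=\min_{P\in\mathcal P}\|\ell-P\|_{L_2(3Q)}.$$

The next lemma turns a piecewise polynomial approximation with $D'$ mesh sizes into a mixture with $D'$ scales.

**Lemma 2.** *Let $f_0$ satisfy Condition 2, let $D'\le\Lambda$, and let $t_1\ge\dots\ge t_{D'}\ge\epsilon^C$ be dyadic. Let $\mathcal B_i\subset\mathcal Q_{t_i}$, with $\mathcal B_{D'}=\emptyset$, satisfy*

$$\sum_{Q\in\mathcal Q_{t_i}\setminus\mathcal B_i}E(Q)^2\preceq\epsilon^2,\qquad i=1,\dots,D'. \tag{12}$$

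*Put $v_0=1$, $v_i=t_i^d\,\#\mathcal B_i$ and $k_0=\max_iv_{i-1}t_i^{-d}$. Then $h(f_0,m)\preceq\epsilon$ for a mixture $m$ with $\preceq k_0$ components. Its locations lie in $[-R-2,R+2]^d$, and its scales are among the numbers $\bar\sigma_i=t_i\Lambda^{-C_1}$, for a constant $C_1\ge8$.*

*Proof.* *A partition of unity.* Let $Z$ be standard normal in $\mathbb R^d$. For a Borel set $S$, put $\omega^i_S(x)=\Pr(x+t_iZ/\Lambda\in S)$. Define

$$\zeta_i=\sum_{Q\in\mathcal B_i}\omega_Q^i,\qquad \chi_{i,Q}=\zeta_1\cdots\zeta_{i-1}\,\omega_Q^i\quad\text{for }Q\in\mathcal Q_{t_i}\setminus\mathcal B_i.$$

Since $\zeta_{D'}=0$, telescoping gives

$$1-\sum_{i,Q}\chi_{i,Q}=\sum_i\zeta_1\cdots\zeta_{i-1}(1-\omega^i_\Omega).$$

This lies in $[0,1]$ and is negligible on $[-R+1,R-1]^d$. Outside $3Q$, the function $\omega^i_Q$ is negligible both pointwise and in $L_1$.

Call $(i,Q)$ *active* if $i=1$, or if $3Q$ meets $3Q'$ for some $Q'\in\mathcal B_{i-1}$. There are $\preceq k_0$ active pairs. There are at most $\epsilon^{-C}$ other pairs, and for these $\chi_{i,Q}$ is uniformly negligible. From now on, sums run over active pairs. By (11), $\|f_0-\sum\chi_{i,Q}f_0\|_1$ is negligible.

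*The local pieces.* Let $P_Q$ attain $E(Q)$, let $b=\log B$, and put

$$\Phi(y)=\frac{e^y}{1+e^{\Lambda^2(y-b-2)}},\qquad g_{i,Q}=\chi_{i,Q}\,\Phi(P_Q).$$

On the real line $0<\Phi\le e^{b+2}$. Treating $y\le b+1$ and $y>b+1$ separately shows that $|\sqrt{\Phi(y)}-e^{l/2}|\le C|y-l|+\mathsf{neg}$ for all $l\le b$. The squared Hellinger distance is subadditive under sums, so

$$h^2\Big(\sum\chi_{i,Q}f_0,\ \sum g_{i,Q}\Big)\le\sum\int\chi_{i,Q}\Big(e^{\ell/2}-\sqrt{\Phi(P_Q)}\Big)^2\le C\sum E(Q)^2+\mathsf{neg}\preceq\epsilon^2.$$

*Analyticity.* We check the hypothesis of Lemma 1 for $g_{i,Q}$, with $\delta=t_i\Lambda^{4-C_1}$. Let $x\in5Q$ and $|z-x|<\delta$.

As $P_Q$ is an orthogonal projection of $\ell$, (11) and the equivalence of norms on $\mathcal P$ give $|\nabla P_Q|\preceq1/t_i$ within complex distance $t_i$ of $5Q$. Hence $|P_Q(z)-P_Q(x)|\le\Lambda^{-3}$ if $C_1$ is large. For real $y$ and complex $|y'|\le\Lambda^{-3}$ we have $\operatorname{Re}e^{\Lambda^2y'}\ge1-2/\Lambda$. So $\Phi$ is holomorphic at $y+y'$, and $|\Phi(y+y')|\le2\Phi(y)$.

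For $j\le i$ we have $|z-x|\le\Lambda^{-3}t_j/\Lambda$. The formula for the normal density then gives

$$|\omega_S^j(z)|\le\mathrm E\Big[1_S(x+t_jZ/\Lambda)\,e^{\Lambda^{-3}(|Z|+1)}\Big]\le e^{2/\Lambda^2}\omega_S^j(x)+\mathsf{neg}.$$

The product $\chi_{i,Q}$ has at most $\Lambda$ such factors, so $|\chi_{i,Q}(z)|\le2\chi_{i,Q}(x)+\mathsf{neg}$.

Lemma 1 therefore replaces each $g_{i,Q}$ by $\preceq1$ components of scale $\bar\sigma_i$, with negligible $L_1$-error. Since $h^2$ is bounded by the $L_1$-distance, the sum of all these components is within Hellinger distance $\preceq\epsilon$ of $f_0$. Normalizing the sum at most doubles this distance. □

The sets $\mathcal B_i$ are found by thresholding, in the manner of adaptive piecewise polynomial and tree approximation [1, 4].

**Lemma 3.** *Let $f_0\in\mathcal F$ and let $t\in[t_{\min}/2,t_{\max}]$ be dyadic. There is a set $\mathcal B\subset\mathcal Q_t$, empty if $t\le t_{\min}$, such that*

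$$\sum_{Q\in\mathcal Q_t\setminus\mathcal B}E(Q)^2\preceq\epsilon^2,\qquad t^d\,\#\mathcal B\preceq(t/t_{\max})^{d\rho}.$$

*Proof.* Consider the dyadic cubes $I\subset[-R-1,R+1)^d$ of side $u\le t$. Let $\pi_I\in\mathcal P$ be a best approximation to $\ell$ in $L_r(3I)$, and put $e(I)=u^{-d/r}\|\ell-\pi_I\|_{L_r(3I)}$. Whitney's inequality (A1) and Condition 1 give, for each $u$,

$$\sum_{I\text{ of side }u}u^de(I)^r\preceq u^{\beta r}. \tag{13}$$

Comparison with the zero polynomial shows that $e(I)\preceq1$ and that $|\pi_I|\preceq1$ on $3I$. By (13), also $e(I)\preceq u^{\beta-d/r}$. Hence

$$\sum_{I\text{ of side }u}u^de(I)^2\preceq u^{\beta r}\min(1,u^{\beta-d/r})^{2-r}=u^{2d/\kappa_1}. \tag{14}$$

Call $I$ *rough* if $u>t_{\min}$ and $e(I)^{2-r}>\epsilon^2u^{-\beta r}$. Using (13) for $u>t_{\min}$ and (14) otherwise, we obtain for every $u$

$$\sum_{I\text{ of side }u,\ \text{not rough}}u^de(I)^2\preceq\epsilon^2. \tag{15}$$

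By (13), the rough cubes of side $u$ have total volume $\preceq W(u)$.

Let $\mathcal B$ consist of those $Q\in\mathcal Q_t$ for which $3Q$ contains a rough cube. It is empty if $t\le t_{\min}$. Otherwise $\#\mathcal B\preceq\max_{t_{\min}\le u\le t}u^{-d}W(u)$. The maximum is attained at $u=t$ if $\beta\ge\tau$, and at $u=t_{\min}$ if $\beta<\tau$. In both cases (10) gives the stated bound on $\#\mathcal B$.

Let $u_0$ be the largest dyadic number with $u_0\le t$ and $u_0^{\beta r}\le\epsilon^2$. Let $I_u(x)$ be the dyadic cube of side $u$ containing $x$. If $I'$ is a child of $I$, or a neighbour of the same size, then $I'\subset3I\cap3I'$. The equivalence of quasi-norms on $\mathcal P$ then gives $|\pi_I-\pi_{I'}|\lesssim e(I)+e(I')$ on $I'$. Therefore, for $x\in3Q$,

$$|\ell-\pi_Q|(x)\lesssim|\ell-\pi_{I_{u_0}(x)}|(x)+e(Q)+\sum_{u_0\le u\le t}e(I_u(x)).$$

The sum over dyadic $u$ has $O(\Lambda)$ terms. Square this inequality, integrate over $3Q$, and sum over $Q\notin\mathcal B$; the cubes $3Q$ have bounded overlap. The square of the first term is $\preceq$ its $r$th power, so by (13) it contributes $\preceq u_0^{\beta r}\le\epsilon^2$. The other terms involve no rough cube, and contribute $\preceq\epsilon^2$ by (15). □

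*Proof of Theorem 2(i).* Let $D'=\min(D,\Lambda)$. Since $T_\Lambda\ge\Lambda$, we have $\epsilon^{-\kappa_{D'}}\lesssim\epsilon^{-\kappa_D}$. Put $\alpha=\kappa_{D'}-\kappa_\infty$ and $T_0=0$. Let $t_i$ be the largest dyadic number with

$$t_i^d\le\epsilon^{\kappa_\infty+\alpha T_i},\qquad i=1,\dots,D'.$$

By (3), $t_{\min}/2<t_{D'}\le t_{\min}$. Lemma 3 provides sets $\mathcal B_i$ satisfying (12), with $\mathcal B_{D'}=\emptyset$ and $v_i\preceq\epsilon^{\alpha\rho T_i}$. As $T_i=1+\rho T_{i-1}$,

$$v_{i-1}t_i^{-d}\preceq\epsilon^{\alpha\rho T_{i-1}-\kappa_\infty-\alpha T_i}=\epsilon^{-\kappa_{D'}}.$$

Thus Lemma 2 applies with $k_0\preceq\epsilon^{-\kappa_D}$. □

### 2.2. The lower bound

We measure the volume filled by the narrow components of $m$ by

$$V_m(s)=\sum_{j:\ \sigma_j<s}\sigma_j^d.$$

**Lemma 4.** *Let $m$ be any mixture (1) and let $s\ge\epsilon^C$. There is a set $S$ with $|S|\le(2\Lambda)^dV_m(s)+\mathsf{neg}$ and the following property. For every cube $I$ of side $s$, some polynomial $P_I$ of degree at most $\Lambda^2$ satisfies*

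$$m\ge P_I-\mathsf{neg}\ \text{ on }I,\qquad |m-P_I|\le\mathsf{neg}\ \text{ on }I\setminus S.$$

*Proof.* By (8), the components with $\sigma_j\ge s$ sum on $I$ to a polynomial $P_I$, up to an error $Cs^{-d}2^{-\Lambda^2}$. The other components sum to a nonnegative function. Outside their balls $|x-\mu_j|\le\Lambda\sigma_j$, this function has integral at most $\nu=\int_{|x|>\Lambda}\psi$. So it exceeds $\sqrt\nu$ there on a set of measure at most $\sqrt\nu$. Let $S$ be the union of this set and the balls. □

We now construct $f_*$, which has dips of every width and every degree of sparsity. Let $0\le\theta\le1$ be smooth, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For integers $j\ge1$ and $0\le l\le j$, choose disjoint cubes $U_{j,l}\subset[0,1]^d$ of side $b_j=j^{-3}/3$. This is possible because $\sum_j(j+1)b_j<1$. Put

$$u_j=b_j2^{-j},\qquad \nu_{j,l}=2^{ld}u_j^d,\qquad \eta_{j,l}=j^{-3/r}\min\big(1,\ u_j^\beta\nu_{j,l}^{-1/r}\big).$$

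Divide $U_{j,l}$ into $2^{ld}$ equal cubic cells. At the centre $z$ of each cell, place the bump $\eta_{j,l}\,\theta((x-z)/u_j)$. Let $H$ be the sum of all these bumps, over all $(j,l)$. Let $q\ge0$ be smooth, zero on $[0,1]^d$ and equal to $|x|^2$ outside a compact set. With $c_*$ the normalizing constant, define

$$f_*=c_*\exp(-H-q).$$

Condition 2 holds because $0\le H\le1$. For Condition 1, the term $q$ is harmless, and a bump of width $u$ and height $\eta$ satisfies

$$\|\Delta_y^M[\eta\,\theta(\cdot/u)]\|_r^r\lesssim\eta^ru^d\min(1,|y|/u)^{Mr}\le\eta^ru^{d-\beta r}|y|^{\beta r}. \tag{16}$$

The bumps have disjoint supports, so at any point at most $M+1$ of their differences are nonzero. Hence

$$\|\Delta_y^MH\|_r^r\lesssim|y|^{\beta r}\sum_{j,l}\nu_{j,l}\eta_{j,l}^ru_j^{-\beta r}\le|y|^{\beta r}\sum_j(j+1)j^{-3}.$$

Thus $f_*\in\mathcal F$ for large $B$.

**Lemma 5.** *There is a constant $C_2$ such that every mixture with $h(f_*,m)\le\Lambda^{-C_2}\epsilon$ satisfies*

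$$V_m(s)\ge\Lambda^{-C_2}(s/t_{\max})^{d\rho}\qquad\text{for all }\ \Lambda^7t_{\min}\le s\le t_{\max}. \tag{17}$$

*Proof.* *Choice of the dips.* Since $u_j/u_{j+1}\le16$, we can choose $u=u_j$ in $[s\Lambda^{-7},16s\Lambda^{-7})$ if $\beta\ge\tau$, and in $[t_{\min},16t_{\min})$ if $\beta<\tau$. In both cases $t_{\min}\le u\le s\Lambda^{-6}$ and $j\lesssim\Lambda$. Moreover, (10) gives

$$W(u)\preceq(u/s)^d,\qquad W(u)(s/u)^d\succeq(s/t_{\max})^{d\rho}. \tag{18}$$

Let $l$ be the largest index with $\nu_{j,l}\le W(u)$ and $b_j2^{-l}\ge s$. The index $0$ qualifies, by (9) and because $b_j\succeq1$. The index $j$ does not, because $u<s$. Write $\nu=\nu_{j,l}$ and $\eta=\eta_{j,l}$.

Maximality of $l$ gives $\nu\succeq\min(W(u),(u/s)^d)$, so $\nu\le W(u)\preceq\nu$ by (18). Using (9), (18) and $1-2/r=-2\tau/d$, we obtain

$$\nu\eta^2\succeq\min\big(\nu,\ u^{2\beta}\nu^{-2\tau/d}\big)\succeq\epsilon^2,\qquad 2^{ld}s^d=\nu(s/u)^d\succeq(s/t_{\max})^{d\rho}. \tag{19}$$

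In particular $\eta\succeq\epsilon$, so negligible terms are $o(\eta)$.

*The cost of one dip.* Around the centre of each of the $2^{ld}$ cells of $U_{j,l}$, take the cube $I$ of side $s$. It lies inside the cell. On $I$ we have $f_*=c_*$ outside the central cube of side $u$, and $f_*\le c_*(1-\eta/2)$ on the central cube of side $u/2$.

Let $S$ and $P_I$ be as in Lemma 4. We claim that

$$|S\cap I|\le\tfrac14(s\Lambda^{-5})^d\quad\Longrightarrow\quad\int_I\big(\sqrt m-\sqrt{f_*}\big)^2\gtrsim\eta^2u^d. \tag{20}$$

Suppose first that $\sup_I|P_I-c_*|\le c_*\eta/4$. Since $m\ge P_I-\mathsf{neg}$ on all of $I$, we have $m-f_*\ge c_*\eta/10$ on the central cube of side $u/2$.

Otherwise, Markov's inequality (A2) shows that $|P_I-c_*|\ge c_*\eta/8$ on a subcube of side $s\Lambda^{-5}\ge\Lambda u$. Remove $S$ and the dip from this subcube. What remains has measure at least $u^d$, and $|m-f_*|\ge c_*\eta/10$ on it. As $f_*\le c_*$, both cases give (20).

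If the premise of (20) held for at least half of the cubes $I$, we would have $h^2(f_*,m)\gtrsim\nu\eta^2\succeq\epsilon^2$. This is impossible for large $C_2$. Hence $|S|\succeq2^{ld}s^d$, and (17) follows from (19) and the bound on $|S|$ in Lemma 4. □

*Proof of Theorem 2(ii).* Put $s_0=t_{\max}$. As long as $s_i\ge\Lambda^7t_{\min}$, (17) shows that $m$ has a scale smaller than $s_i$. Let $s_{i+1}$ be the largest such scale, so that $V_m(s_i)\le ks_{i+1}^d$. With $x_i=(s_i/t_{\max})^d$ and $\Gamma=\Lambda^{C_2}k\epsilon^{\kappa_\infty}$, (17) gives

$$x_0=1,\qquad x_{i+1}\ge x_i^\rho/\Gamma.$$

By induction $x_i\ge\Gamma^{-T_i}$. The numbers $s_1,s_2,\dots$ are distinct scales of $m$, so the process stops at some $1\le i\le\min(D,k)$, with $s_i<\Lambda^7t_{\min}$. This proves the second assertion. It also gives $\Gamma^{T_i}\ge\Lambda^{-7d}\epsilon^{-(\kappa_1-\kappa_\infty)}$, whence

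$$k\ge\Lambda^{-C_2-7d}\epsilon^{-\kappa_i}\ge\Lambda^{-C_2-7d}\epsilon^{-\kappa_D}.\qquad\square$$

## 3. The proof of Theorem 1

We need a prior mass bound and suitable tests. Both use the inequality

$$\|\psi_\sigma(\cdot-\mu)-\psi_{\sigma'}(\cdot-\mu')\|_1\lesssim\frac{|\mu-\mu'|+|\sigma-\sigma'|}{\min(\sigma,\sigma')}, \tag{21}$$

which follows by differentiating in the parameters. Let $KL(f_0,\delta)$ be the set of $m$ for which $F_0\log(f_0/m)$ and $F_0\log^2(f_0/m)$ are both at most $\delta^2$.

**Lemma 6.** *In the setting of Lemma 2, let the prior have $D$ scales with $D'\le D\le\epsilon^{-C}$, or let $D$ be random as in Theorem 1. Then*

$$\Pi\big(KL(f_0,\Lambda^C\epsilon)\big)\ge\exp\{-\Lambda^C(k_0+t_{D'}^{-a})\}.$$

*Proof.* Take $m$ from Lemma 2. Let $m'$ be the equally weighted mixture with scale $\bar\sigma_1$ and locations $\bar\sigma_1\mathbb Z^d\cap[-R-2,R+2]^d$. Since $k_0\ge t_1^{-d}$, the mixture $(1-\epsilon^2)m+\epsilon^2m'$ has $k\preceq k_0\le\epsilon^{-C}$ components.

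Perturb its weight vector in $\ell_1$, and each location and scale, by at most $\epsilon^{C'}$. If $C'$ is large, every resulting mixture $\tilde m$ has $h(f_0,\tilde m)\preceq\epsilon$ by (21). The components of $m'$ also keep at least half of their weights. Hence $y=\log(f_0/\tilde m)$ is at most $C\Lambda$ on $\Omega$, and at most $\epsilon^{-C}(1+|x|)^p$ everywhere. We have the elementary inequality

$$\max\big(f_0y-f_0+\tilde m,\ f_0y^2\big)\lesssim(1+y_+)^2\big(\sqrt{f_0}-\sqrt{\tilde m}\big)^2.$$

Where $y>0$, the last factor is at most $f_0$. Integrating and using (11) outside $\Omega$, we find $\tilde m\in KL(f_0,\Lambda^C\epsilon)$.

By (4) and (5), the required values of $K$, the weights and the locations have prior probability at least $e^{-k\Lambda^C}$. The required assignment of components to scales has probability $D^{-k}$. By (6), each of the $D'\le\Lambda$ scales falls in its required interval with probability at least $\exp\{-\Lambda^Ct_{D'}^{-a}\}$. For random $D$ we restrict to the event $D=\Lambda$, which has probability at least $e^{-A\Lambda^A}$. □

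When $a=0$, very small scales carry too much prior mass to be removed by the usual sieve. We test against them directly, using the fact that they produce near ties in the sample.

**Lemma 7.** *Let $f_0$ satisfy Condition 2 and let $1\le k=k_n\le n$. There are a constant $C_3$ and tests $\varphi_n$ with $F_0^n\varphi_n\to0$ such that, for large $n$, $\mathrm E_m(1-\varphi_n)\le e^{-k}$ for all $m\in\mathcal M(k,\infty)$ with $h(f_0,m)\ge\delta_n:=C_3\sqrt{k\log n/n}$.*

*Proof.* Call a component *irregular* if $\sigma_j\notin[n^{-4},n]$ or $|\mu_j|>n$. The first test rejects if some $|X_i|>n$, or if two observations are within distance $2n^{-4}$. Its size tends to zero by Condition 2.

Under $m$, generate each observation as $X=\mu_j+\sigma_jZ$, with $j\sim w$ and $Z\sim\psi$. Call it *marked* if $|X|>n$, or if $\sigma_j<n^{-4}$ and $|Z|\le1$. If more than $k$ observations are marked, then one lies beyond $n$ or two come from the same narrow component, and the test rejects.

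The law of $Z$ is symmetric, and $\max_\pm|\mu\pm\sigma Z|\ge\max(|\mu|,\sigma|Z|)$. So each irregular component produces a marked observation with probability at least some $c>0$. If the irregular components have total weight at least $8k/(cn)$, Chernoff's bound shows that the test accepts with probability at most $e^{-k}$.

Every other $m$ is within $L_1$-distance $16k/(cn)$ of a member of $\mathcal M(k,\infty)$ without irregular components. By (21), such mixtures have a $1/n$-net in $L_1$ of size $n^{Ck}$. The remaining alternatives are thus covered by $n^{Ck}$ Hellinger balls of radius $C\sqrt{k/n}\le\delta_n/2$, with centres among those alternatives. Apply (A3) to each ball, and reject if any of the tests rejects. For large $C_3$, the added size $n^{Ck}e^{-n\delta_n^2/8}$ tends to zero, and $e^{-n\delta_n^2/8}\le e^{-k}$. □

*Proof of Theorem 1.* For random $D$, read $\kappa_\infty$ for $\kappa_D$. Take $\epsilon=\epsilon_n$. Then $n\epsilon_n^2=\epsilon_n^{-\kappa}$, and $\Lambda\asymp\log n$ uniformly in $D$. The construction in the proof of Theorem 2(i) has $k_0+t_{D'}^{-a}\preceq n\epsilon_n^2$. By Lemma 6 and (A4), there is a constant $C_4$ such that, with probability tending to one,

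$$\int\prod_{i=1}^n\frac m{f_0}(X_i)\,d\Pi(m)\ge e^{-N_n},\qquad N_n=n\epsilon_n^2(\log n)^{C_4}.$$

By Fubini's theorem, sets $\mathcal A_n$ therefore have vanishing posterior probability whenever

$$\int_{\mathcal A_n}\mathrm E_m(1-\varphi_n)\,d\Pi(m)=o(e^{-N_n}) \tag{22}$$

for some tests $\varphi_n$ of vanishing size.

Let $k_n=\lceil2AN_n\rceil$, which is at most $n$ for large $n$. By (4), the event $K>k_n$ satisfies (22) with $\varphi_n=0$. By Lemma 7, (22) also holds for $\{K\le k_n,\ h(f_0,m)\ge\delta_n\}$. This proves (i).

For (ii) we show that a small ball around $f_*$ has too little prior mass, following the approach of Castillo [3]. Apply Theorem 2(ii) with $\epsilon=\epsilon_n(\log n)^{-\gamma'}$, where $\gamma'$ is a large constant. Let $\mathcal A_n=\{K\le k_n,\ h(f_*,m)\le\Lambda^{-C}\epsilon\}$, and note that

$$\epsilon^{-\kappa}\ge n\epsilon_n^2(\log n)^{\gamma'\kappa_\infty}.$$

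If $\kappa=\kappa_D$, a mixture in $\mathcal A_n$ needs $\Lambda^{-C}\epsilon^{-\kappa}>k_n$ components, so $\mathcal A_n$ is empty. Otherwise $\kappa=a\kappa_1/d$, and every mixture in $\mathcal A_n$ has a scale below $\Lambda^7\epsilon^{\kappa_1/d}$. Given $K$, each $\sigma_j$ has density $p_\sigma$, so (6) gives

$$\Pi(\mathcal A_n)\le k_nA\exp\{-\Lambda^{-7a}\epsilon^{-\kappa}/A\}=o(e^{-N_n}).$$

In both cases (22) holds with $\varphi_n=0$. Since the event $K>k_n$ has already been excluded, (ii) follows. □

*Proof of Corollary 1.* By (3),

$$\log\big(\epsilon_n/n^{-1/(2+\kappa_\infty)}\big)\asymp(\log n)/T_D.$$

By Theorem 1, the stated rate is attained if and only if this is $O(\log\log n)$. Since $T_D\asymp\rho^D$ for $\beta>\tau$ and $T_D=D$ otherwise, this is equivalent to (7).

For random $D$, the rate is part of Theorem 1. Its proof shows that under $f_*$ the posterior concentrates on mixtures with $K\preceq\epsilon_n^{-\kappa_\infty}$ and $h(f_*,m)\preceq\epsilon_n$. Suppose such a mixture has $i$ distinct scales. Theorem 2(ii), with $\epsilon$ equal to $\epsilon_n$ times a large power of $\log n$, gives $\epsilon_n^{-\kappa_i}\preceq\epsilon_n^{-\kappa_\infty}$. Hence $T_i\gtrsim\log n/\log\log n$. □

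**Remark 1.** If $a=0$, the conclusions for random $D$ also hold when all the $\sigma_j$ are drawn independently from $p_\sigma$. The only change is in Lemma 6, where each of the $k$ scales now contributes a factor $e^{-\Lambda^C}$.

## 4. Examples

### 4.1. Priors

Poisson and geometric priors on $K\ge1$ satisfy (4). Normal or Student locations and Dirichlet weights with a fixed parameter satisfy (5); for the weights, see [11].

Gamma, log-normal and half-Cauchy priors on the scales satisfy (6) with $a=0$. The inverse Gamma prior on $\sigma$ used in [11] has $a=1$. On the real line it gives $\kappa=\kappa_1$ for every $D$, so additional scales do not improve its exponent at all. The conjugate inverse Gamma prior on $\sigma^2$ has $a=2$, and gives $\kappa=2\kappa_1$ on the real line.

### 4.2. Bounded variation

Let $a=0$ and $\beta=r=1$, which covers log-densities whose total variation on $[-R,R]^d$ grows polynomially in $R$. Up to logarithmic factors, the worst-case posterior rate over $\mathcal F$ is $n^{-\alpha}$, with $\alpha$ as follows.

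| | $D=1$ | $D=2$ | $D=3$ | general $D$ | minimax |
|---|---|---|---|---|---|
| $d=1$ | $1/4$ | $3/10$ | $7/22$ | $(2^D-1)/(3\cdot2^D-2)$ | $1/3$ |
| $d=2$ | $1/6$ | $1/5$ | $3/14$ | $D/(4D+2)$ | $1/4$ |

A near minimax rate takes about $\log_2\log n$ variances on the line, but of the order of $\log n/\log\log n$ in the plane.

### 4.3. Densities with jumps

The lower bound is not confined to specially constructed densities.

**Theorem 3.** *Let $d=1$ and $a=0$, and let $D$ be fixed. Let $f_0$ satisfy Condition 2. Suppose that $\mathbb R$ splits into finitely many intervals, on each of which $\log f_0$ agrees with a continuous function satisfying the inequality in Condition 1 with $r=\infty$. Then the conclusion of Theorem 1(i) holds with*

$$\epsilon_n=\max\big(n^{-\beta/(2\beta+1)},\ n^{-D/(2D+2)}\big).$$

*If $D\le2\beta$, the conclusion of Theorem 1(ii) holds with this $\epsilon_n$ at every such $f_0$ that has a jump.*

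Thus a density with a jump retains the rate $n^{-\beta/(2\beta+1)}$, up to logarithms, exactly when $D\ge2\beta$.

*Proof.* Let $\kappa=\max(1/\beta,2/D)$, and let $t_i$ be the largest dyadic number not exceeding $\epsilon^{i\kappa}$. For $i<D$, let $\mathcal B_i$ consist of the $O(1)$ intervals $Q\in\mathcal Q_{t_i}$ for which the closure of $3Q$ contains a break point. Let $\mathcal B_D=\emptyset$.

Away from the break points, (A1) gives $E(Q)^2\preceq t_i^{2\beta+1}$. At level $D$, the intervals near break points contribute $\preceq t_D\le\epsilon^2$. Hence (12) holds, with $k_0\preceq\epsilon^{-\kappa}$. Lemmas 6 and 7 give the upper bound as in Section 3.

For the lower bound, let $h(f_0,m)\le\epsilon$ and $\Lambda^7\epsilon^2\le s\le1$. Apply Lemma 4 to the interval $I$ of length $s$ centred at a jump, of size $\lambda>0$ say.

If $\sup_I|P_I|>4B$, then (A2) gives $|P_I-f_0|\ge B$ on a subinterval of length $s\Lambda^{-5}$. Otherwise, by (A2), $P_I$ oscillates by $O(1/\Lambda)$ on the central subinterval of that length. Then $|P_I-f_0|\ge\lambda/3$ on one half of it, for small $\epsilon$.

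In either case, $|S|\le s\Lambda^{-5}/4$ would imply $h^2(f_0,m)\gtrsim s\Lambda^{-5}\ge\Lambda^2\epsilon^2$, a contradiction. Hence $V_m(s)\succeq s$. This is (17) with $(\kappa_\infty,\kappa_1,\rho)=(0,2,1)$, so the iteration in the proof of Theorem 2(ii) gives $k\succeq\epsilon^{-2/D}$. When $D\le2\beta$ we have $\kappa=2/D$, and the proof ends as for Theorem 1(ii). □

## 5. Conclusion

For the densities treated in [11], one variance is enough. Once the integrability of the roughness drops below two, every fixed number of variances costs a power of $n$, which (3) identifies. A common variance is not needed for adaptation with a fixed prior, and on these larger classes it prevents adaptation.

We have not determined the powers of $\log n$. The multivariate results concern spherical components, and we have not treated mixtures with $D$ arbitrary covariance matrices. Finally, the lower bound uses the nonnegativity of the weights in Lemma 4, so it makes no claim about the signed mixtures used in regression.

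## Appendix A

The following known results are used above.

**(A1) Whitney's inequality** ([5], Sections 2 and 3). For $0<r<\infty$, a cube $Q$ of side $u$, and $g$ locally in $L_r$,

$$\min_{P\in\mathcal P}\int_Q|g-P|^r\le C(d,M,r)\,u^{-d}\int_{|y|\le\sqrt d\,u}\int_Q|\Delta_y^Mg(x)|^r\,dx\,dy.$$

For continuous $g$, also $\min_{P\in\mathcal P}\sup_Q|g-P|\le C(d,M)\sup_{|y|\le\sqrt d\,u}\sup_Q|\Delta_y^Mg|$.

**(A2) Markov's inequality.** A polynomial $P$ of degree at most $N$ satisfies $|\partial_iP|\le2N^2s^{-1}\sup_I|P|$ on a cube $I$ of side $s$. For $N=\Lambda^2$, it therefore oscillates by at most $(2d/\Lambda)\sup_I|P|$ on every subcube of side $s\Lambda^{-5}$. For large $\Lambda$, it follows that $|P|\ge\frac12\sup_I|P|$ on one such subcube.

**(A3) Hellinger tests** (Le Cam and Birgé; see [7], Section 7). If $h(f_0,g)\ge\delta$, there is a test of $f_0$ against $\{f:h(f,g)\le\delta/2\}$, based on $n$ observations, with both error probabilities at most $e^{-n\delta^2/8}$.

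**(A4) The marginal likelihood** ([7], Lemma 8.1). With $F_0^n$-probability at least $1-1/(n\delta^2)$,

$$\int\prod_{i=1}^n\frac m{f_0}(X_i)\,d\Pi(m)\ge e^{-2n\delta^2}\,\Pi(KL(f_0,\delta)).$$

## Appendix B: The minimax rate

The exponent $1/(2+\kappa_\infty)$ is the familiar one for bounded Besov densities [6, 9]. We verify the lower bound for our class by the standard argument.

Place $N$ disjoint bumps $H_i=\eta\,\theta((\cdot-c_i)/u)$ in $[0,1]^d$, where $\eta\le1$ and $\eta^2u^d=1/n$. For $z\in\{0,1\}^N$, let $f_z\propto\exp(-q-\sum_iz_iH_i)$. By (16), all $f_z$ belong to $\mathcal F$ if $N\eta^ru^{d-\beta r}\le1$.

The unnormalized functions have integrals bounded away from zero and infinity, and they coincide outside $[0,1]^d$. Normalization therefore changes their Hellinger distances by at most constant factors, so $h^2(f_z,f_{z'})\asymp\|z-z'\|_1/n$. Assouad's lemma ([18], Chapter 2) then bounds the minimax risk for $h^2$ below by a multiple of $N/n$.

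If $\beta\ge\tau$, take $u=n^{-1/(2\beta+d)}$, $\eta=u^\beta$ and $N\asymp u^{-d}$. If $\beta<\tau$, take $u=n^{-1/d}$, $\eta=1$ and $N\asymp u^{\beta r-d}$. In both cases $N/n\asymp n^{-2/(2+\kappa_\infty)}$.
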